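\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\bar u}
\DeclareMathOperator{\sign}{sign}

\title{Gradient Descent with Re-initialization Needs $r^{\Omega(l)}$ Components\\
for Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extra components make a low-rank tensor easier to fit by gradient descent.
Wang, Wu, Lee, Ma and Ge (2020) proved that a variant of gradient descent with
random re-initialization approximates every symmetric tensor of order $l$ and
rank $r$ in dimension $d$ using $m=O^*(r^{2.5l}\log d)$ components. Must the
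exponent grow with $l$? We show that it must. For every $l\ge5$ we construct a
rank-$r$ tensor on which their algorithm needs $m=\tilde\Omega(r^{l/2-1})$. With
fewer components, the model stays close to the zero tensor however long it is
trained. Allowing $\exp(r^{\Omega(1)})$ re-initializations lowers our exponent by
at most $1/4$. The same tensor shows that their regularization strength, of order
$r^{-l/2}$, is the largest possible up to logarithmic factors. Both bounds hold
for a broad class of gradient methods with small initialization, even though the
tensor has linearly independent components.
\end{abstract}

\section{Introduction}

A model with more parameters than it needs is often easier to train, and one
would like to know how many more are required. Symmetric tensor decomposition is
a clean setting for this question. Given a tensor $T^*\in(\R^d)^{\otimes l}$ of
rank $r$, one runs a gradient method on $\frac12\fn{T-T^*}^2$, where $T$ is a sum
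of $m$ rank-one tensors.

\citet{wang2020} showed that lazy training needs $m=\Omega(d^{l-1})$. They also
showed that outside the lazy regime the rank can take the place of the dimension.
Their algorithm starts from a small initialization, uses a regularizer of
strength $\lambda\approx r^{-l/2}$, and periodically re-initializes one component.
It succeeds with $m=O^*(r^{2.5l}\log d)$.

The exponent in this bound is still proportional to $l$. It comes from one
estimate: a random direction in the span of the true components has correlation
about $r^{-l/2}$ with the residual. This could well be an artifact of the
analysis. The proof credits a new component only with its initial correlation,
whereas gradient descent goes on to increase that correlation. On an orthogonal
tensor the component can climb all the way to a true component. One might
therefore hope that $m=r^{O(1)}$ suffices, at least if many re-initializations
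are allowed.

We rule this out. We construct a rank-$r$ tensor with two properties.
\begin{itemize}
\item The algorithm needs $m=\tilde\Omega(r^{l/2-1})$ components to make any
appreciable progress. Its worst-case requirement is therefore $r^{\Theta(l)}$,
and the coefficient $2.5$ cannot be lowered below $0.5$.
\item With any polynomial number of components, the algorithm needs
$\lambda=\tilde O(r^{-l/2})$. This matches the choice of \citet{wang2020} up to
logarithmic factors.
\end{itemize}
The proof allows any training time, any schedule of bounded step sizes, and any
rule for deciding what to re-initialize and when. The tensor is not intrinsically
hard. Its components are linearly independent, and it lies within
$\tilde O(r^{-1/2})$ of an orthogonal tensor of rank $O(\log r)$.

\subsection{Related work}

\paragraph{Upper bounds on over-parameterization}
The analysis of \citet{wang2020} builds on mean-field arguments
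\citep{chizat2018,wei2019}. For orthogonal fourth-order tensors, \citet{ge2021}
showed that gradient flow with re-initialization recovers the true components
with polynomial width. \citet{arvanitakis2025} proved convergence of alternating
least squares on third-order tensors with $O(r^2)$ components.

\paragraph{Lower bounds on over-parameterization}
The closest earlier results are Theorems~1 and~2 of \citet{wang2020}. The first
concerns only lazy training. The second gives a bad local minimum, which
re-initialization escapes. \citet{arvanitakis2026} asked whether iterative methods
need $r^{1+c}$ components for third-order tensors. \citet{zhang2026} studied that
question, for instance for variants that confine one factor to its initial span.
Our result concerns $l\ge5$ and does not settle the third-order question. We know
of no earlier $r^{\Omega(l)}$ lower bound for a gradient method that may
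re-initialize its components.

\paragraph{Landscapes and trapped dynamics}
Spurious minima and valleys of polynomial networks are studied by
\citet{venturi2018} and \citet{arjevani2025}. \citet{boursier2024} showed that
early alignment of neurons can make wide ReLU networks fail. Our construction
relies on the opposite behavior, since it keeps the components from aligning.
Difficulty in leaving the region of low correlation is familiar from tensor PCA
\citep{benarous2020} and from power iteration on random overcomplete tensors
\citep{wu2022}. Those works follow a single vector on a random tensor. We need a
low-rank tensor that traps $r^{\Omega(l)}$ interacting vectors for all time.

\paragraph{Algebraic algorithms}
Jennrich's algorithm \citep{harshman1970} decomposes a tensor with linearly
independent components exactly, with $m=r$. Our example thus separates it from the
gradient methods considered here.

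\section{Notations}

The order $l\ge5$ is fixed, and constants may depend on it. The notation $O^*$
also hides the dependence on the target accuracy. The notations $\tilde O$ and
$\tilde\Omega$ hide powers of $\log r$; we use them when the number of
initializations is polynomial in $r$. We write $\n{\cdot}$ for the Euclidean norm,
$\fn{\cdot}$ for the Frobenius norm, and $\bu=u/\n u$.

All tensors are symmetric. A tensor has rank at most $r$ if it is a linear
combination of $r$ tensors of the form $u^{\otimes l}$. We identify a tensor $T$
with the polynomial $T(v)=\inner{T}{v^{\otimes l}}$. Then
\[
|T(v)|\le\fn T\n v^l,\qquad \n{\nabla T(v)}\le l\fn T\n v^{l-1},\qquad
\inner{v}{\nabla T(v)}=l\,T(v).
\]

\section{Problem setup and challenges}

A \emph{component} consists of a sign $a_i\in\{\pm1\}$, a weight $\omega_i\ge0$
and a unit vector $\bu_i\in\R^d$. The model, and the residual seen by component
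$i$, are
\[
T=\sum_i a_i\omega_i\bu_i^{\otimes l},\qquad
R_i=T^*-\sum_{j\ne i}a_j\omega_j\bu_j^{\otimes l}.
\]
A gradient step on the square loss turns $\bu_i$ toward larger values of $a_iR_i$.
This section explains informally how we choose $T^*$ to defeat such steps. For
$x\in\R^n$, let $\mu_p(x)=\frac1n\sum_{\alpha=1}^n x_\alpha^p$.

\subsection{Challenge 0: re-initialization escapes bad local minima}

It is not enough to trap the current model, because a fresh component may find the
missing directions. The fresh components must be trapped too. Scale a random
vector $(x,z)\in\R^n\times\R$ so that its coordinates have order one, and consider
\[
-\frac{z^l}{l}+\tau^2\mu_2(x)\frac{z^{l-2}}{l-2},
\]
where $\tau$ is polylogarithmic in $n$. The second term is a multiple of the
residual in the bad local minimum of \citet[Theorem~2]{wang2020}. We give it a
very small coefficient, so that its Frobenius norm is $\tilde O(n^{-1/2})$. It
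still dominates at a random point. A component that climbs from there stops at
$|z|\approx\tau$, where its correlation with the tensor is only
$\tilde O(n^{-l/2})$.

\subsection{Challenge 1: the trap must catch every component, of either sign}

A component with the wrong sign slides toward $z=0$. The polynomial is flat there,
so we lose control of the component. We therefore use $2L$ coordinates
$z_1,\dots,z_{2L}$ with alternating signs, where $L$ is logarithmic in the number
of initializations. With high probability every component then has a coordinate
along which it climbs into the trap.

\subsection{Challenge 2: trapped components grow and interact}

A trapped component can acquire a weight comparable to the depth of the trap.
Components that line up could then deform the trap and release one another. To
prevent this, we add a quartic term that puts each coordinate of $x$ in a double
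well. Each component keeps almost all of the random signs that its $x$ coordinates
had at initialization, so different components stay nearly orthogonal forever.

Write $v=(x,z,y)\in\R^n\times\R^{2L}\times\R^{d-n-2L}$ and
$Z_p(z)=\frac1p\sum_{k=1}^{2L}(-1)^kz_k^p$. The resulting tensor is
\begin{equation}\label{eq:F}
F(v)=-Z_l(z)+\tau^2\mu_2(x)Z_{l-2}(z)-\mu_4(x)Z_{l-4}(z),\qquad \tau=L^3 .
\end{equation}
Its rank is $O(Ln)$, and it does not depend on $y$.

\section{Algorithms and main results}

We first recall Algorithm~1 of \citet{wang2020}. It maintains
$T=\sum_{i=1}^m a_ic_i^{l-2}u_i^{\otimes l}$. A new component has a random sign
$a_i$ and a vector $u_i$ drawn uniformly from the sphere of radius $\delta$. The
scalar $c_i$ equals $\sqrt{d(m+K)}/\n{u_i}$ until $\n{u_i}$ first exceeds
$2\sqrt{m+K}\,\delta$, and equals $1/\n{u_i}$ after this \emph{switch}. The
algorithm starts with $m$ new components. In each of $K$ epochs it replaces the
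component with the shortest $u_i$ by a new one, and then performs $H$ simultaneous
updates
\begin{equation}\label{eq:alg}
u_i\leftarrow u_i-\eta\big(a_ic_i^{l-2}\,\nabla(T-T^*)(u_i)+\lambda l\,u_i\big).
\end{equation}
For $\fn{T^*}=1$, their Theorem~3 gives error at most $\epsilon$ with probability
$0.99$, using $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$,
$K=O(r^{2l}\epsilon^{-4}\log(d/\epsilon))$ and $\lambda=\Theta(\epsilon r^{-l/2})$.

In our results, $N$ bounds the total number of initializations. We assume
throughout that
\begin{equation}\label{eq:param}
d\ge r\ge r_0(l),\qquad L:=\lceil30\log(rN)\rceil\le r^{1/(21l)},\qquad
n:=\Big\lfloor\frac{r}{2(l+1)L}\Big\rfloor,
\end{equation}
where $r_0(l)$ is a large enough constant. The two regimes of failure are
\begin{equation}\label{eq:regimes}
\text{(a)}\ \ m\le L^{-11l}\,r^{l/2-1},\qquad\qquad
\text{(b)}\ \ \lambda\ge L^{7l}\,r^{-l/2}.
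\end{equation}

\begin{theorem}\label{thm:alg}
There is a tensor $T^*\in(\R^d)^{\otimes l}$ with $\fn{T^*}=1$ and $r$ linearly
independent components for which the following holds. Run the algorithm of
\citet{wang2020} with any $H$, any $m+K\le N$, any $\lambda\in[0,1]$, and any
$0<\delta,\eta\le(d(m+K))^{-l/2}$. If (a) or (b) holds, then with probability at
least $1-(rN)^{-2}$ every iterate satisfies
\[
\fn T\le 1/r,\qquad\text{and hence}\qquad \fn{T-T^*}\ge1-1/r .
\]
\end{theorem}

The values of $\delta$ and $\eta$ in the formal version of their theorem lie well
inside this range. For polynomial $N$ we have $L=O(\log r)$, which gives the two
bounds in the introduction. For $N=\lfloor\exp(r^{1/(50l)})\rfloor$, regime (a)
still contains all $m\le r^{l/2-5/4}$. We have not optimized $r_0(l)$ or the powers
of $L$.

We derive Theorem~\ref{thm:alg} from a result about a larger class of algorithms.

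\begin{definition}\label{def:class}
A \emph{restarted gradient method} with parameters $m,N\ge1$ and $\lambda\ge0$
draws $N$ independent standard Gaussian vectors in $\R^d$, called \emph{seeds}.
Let $\omega_0=d^{-l/2}/m$. The method starts with no components and makes any
sequence of the following moves.
\begin{itemize}
\item \emph{Deletion.} Remove a component.
\item \emph{Insertion.} If there are fewer than $m$ components, add one with any
sign, weight at most $\omega_0$, and the direction of a seed not used before.
\item \emph{Gradient move.} Simultaneously for all $i$, keep $a_i$, choose
$\beta_i\in[0,1]$, and replace $\bu_i$ by the normalization of
$\bu_i+\beta_ia_i\nabla R_i(\bu_i)$. Replace $\omega_i$ by any $\omega_i'\ge0$ with
\begin{equation}\label{eq:weight}
\omega_i'\le\max\Big\{\omega_0,\ \omega_i,\
2\big(|R_i(\bu_i)|+\n{\nabla R_i(\bu_i)}^2-\lambda\big)\Big\},
\end{equation}
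where the right side is evaluated before the move.
\end{itemize}
All choices may depend on $T^*$ and on all the seeds.
\end{definition}

Under a penalty $\lambda\omega_i$, the best weight for a fixed direction is
$\max\{0,a_iR_i(\bu_i)-\lambda\}$. So \eqref{eq:weight} only forbids a weight to
grow far past its best value. Separate step sizes $\beta_i$ accommodate rescalings
such as the switch above. The class also contains greedy deflation in which each
new term is the best of many runs of projected gradient ascent with step size at
most one.

\begin{theorem}\label{thm:main}
The tensor $T_0=F/\fn F$ has rank at most $r$. With probability at least
$1-(rN)^{-2}$ over the seeds, the following holds. For every $T^*$ with
$\fn{T^*-T_0}\le d^{-l}$, and every restarted gradient method in regime (a) or (b),
at all times
\[
\sum_i\omega_i\le\frac1r\qquad\text{and}\qquad
\max_i|T^*(\bu_i)|\le L^{7l}\,r^{-l/2}.
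\]
\end{theorem}

The second inequality concerns the estimate behind the exponent in the upper bound.
The correlation $r^{-l/2}$ of a random direction
\citep[Lemma~6]{wang2020} is, up to logarithmic factors, all that any component
ever achieves.

\section{Summary of our techniques}

We outline the proof of Theorem~\ref{thm:main}; the details are in
Appendix~\ref{app:main}. Randomness is used once, to check a few properties of the
seeds. The rest is a deterministic induction over the moves, which is why the
method may be arbitrarily adaptive.

We rescale each direction to a vector $v=(x,z,y)$ whose $x$ coordinates typically
have order one. The induction has two parts. Lemma~\ref{lem:stay} shows that a
component stays trapped if the others change the gradient of $F$ by at most
$n^{-3/2}$ in each coordinate of $(x,z)$, and by a suitably small amount in $y$.
Lemma~\ref{lem:interact} shows that trapped components of small weight satisfy this
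condition and cannot gain much weight.

\subsection{Proof sketch for Lemma~\ref{lem:stay} - one component stays trapped}

The coordinates of $z$ move about $n$ times faster than those of $x$. In a first
phase, one coordinate of $z$ climbs to order $\tau$ while $x$ hardly moves. From
then on the quartic term has the sign we need. After a suitable rescaling of $v$,
each coordinate of $x$ follows a perturbed Euler scheme for $\dot s=s-s^3$. We show
that $x$ stays within $\ell_1$ distance $O(L\sqrt n)$ of $\phi(x^0)$, where $x^0$ is
its initial value and $\phi$ is an odd monotone function applied coordinatewise.
This bound does not deteriorate with time.

\subsection{Proof sketch for Lemma~\ref{lem:interact} - components barely interact}

Odd monotone images of independent Gaussian vectors are nearly orthogonal,
uniformly over the choice of the functions. This gives
$|\inner{v_i}{\bu_j}|=\tilde O(1)$ for $i\ne j$. Component $j$ has weight
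$\tilde O(n^{-l/2})$, and the $(x,z)$ coordinates of $\bu_j$ are
$\tilde O(n^{-1/2})$. The total perturbation in each coordinate is therefore
$\tilde O(mn^{-(l+1)/2})$. It is below $n^{-3/2}$ when $m\ll n^{l/2-1}$. A separate
argument controls $y$, which matters because a new component lies almost entirely
in the $y$ coordinates when $d\gg r$.

\section{Conclusion}

Gradient descent with small initialization and re-initialization needs
$r^{\Theta(l)}$ components in the worst case, and $r^{-l/2}$ is the right scale for
its regularizer. The exact exponent remains open: the bounds discussed here leave
it between $l/2-1$ and $2.5l$. Our proof bounds interactions by the triangle
inequality, and going much past $l/2$ seems to require cancellations among
components. We do not treat orders three and four, large initializations, signs
that change during a component's lifetime, or very large steps such as those of the
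tensor power method.

\appendix

\subsection*{Notations}
Set $Q=L^{5l}$ and $\nu=n^{-1/2}$. Since $r\ge r_0(l)$, we may assume that $L$
exceeds any given constant depending on $l$, and we do so without comment. From
\eqref{eq:param},
\[
r/L^2\le n\le r,\qquad n\ge Q^4,\qquad n+2L\le d .
\]
Components are indexed by $i,j$, coordinates of $x$ by $\alpha$, and coordinates of
$z$ by $k$. The three blocks of a vector $e\in\R^d$ are $e_x,e_z,e_y$.

\section{Construction of the Hard Tensor}

Fix a sign $a$. Differentiating \eqref{eq:F} gives
\begin{align}
a\,\partial_{x_\alpha}F&=Ax_\alpha-Bx_\alpha^3,&
A&:=\frac{2\tau^2aZ_{l-2}(z)}n,\qquad B:=\frac{4aZ_{l-4}(z)}n,\label{eq:dx}\\
a\,\partial_{z_k}F&=a(-1)^kz_k^{l-5}q(z_k),&
q(s)&:=-s^4+\tau^2\mu_2(x)s^2-\mu_4(x).\label{eq:dz}
\end{align}

\begin{lemma}\label{lem:F}
The tensor $F$ has rank at most $r$, and it satisfies $1\le\fn F\le L$ and
$\fn{F+Z_l}\le L^7/\sqrt n$. If $\n x_\infty\le2L$ and $\n z_\infty\le4L^4$, then
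\[
|F(v)|,\ \ \n{\nabla F(v)},\ \ n|A|,\ \ n|B|,\ \ n\n{\nabla_xF(v)}_\infty\ \le\ Q .
\]
\end{lemma}

\begin{proof}
We can write $F$ as a sum of $2Ln$ binary forms of degree $l$, one for each pair
$(z_k,x_\alpha)$. The powers $(z_k+cx_\alpha)^l$ for $c=0,\dots,l$ span all such
forms, by the Vandermonde argument also used by \citet{wang2020}. Hence the rank is
at most $2(l+1)Ln\le r$.

Distinct monomials correspond to orthogonal tensors of norm at most one, and pure
powers have norm exactly one. So $Z_l$ and $F+Z_l$ are orthogonal,
$\fn{Z_l}^2=2L/l^2$, and $\fn{F+Z_l}^2\le2L(\tau^4+1)/n\le L^{14}/n$. This gives the
norm bounds.

On the stated box, $|Z_p|=O(L^{4p+1})$, $\mu_2\le4L^2$ and $\mu_4\le16L^4$. By
\eqref{eq:F}, \eqref{eq:dx} and \eqref{eq:dz}, all five quantities are
$O(L^{4l+1})$, and so at most $Q$.
\end{proof}

In particular, $T_0$ is within $L^7/\sqrt n$ of $-Z_l/\fn F$, an orthogonal tensor
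of rank $2L$.

\section{Detailed Proofs of Theorem~\ref{thm:main}}\label{app:main}

We set up the induction, state four lemmas, and deduce the theorem. The lemmas are
proved in the subsections that follow.

\paragraph{Good seeds}
We call the seeds \emph{good} if every seed $(x^0,z^0,y^0)$ and every other seed
$(\tilde x^0,\tilde z^0,\tilde y^0)$ satisfy the following.
\begin{itemize}
\item[(G1)] $\n{x^0}_\infty\le L$, $\n{z^0}_\infty\le L$ and $\n{y^0}\le2\sqrt d$.
\item[(G2)] At least $n/2$ coordinates have $|x^0_\alpha|\ge1/2$, and
$\sum_\alpha\min\{1,\nu/|x^0_\alpha|\}\le L\sqrt n$.
\item[(G3)] $z^0_k\ge1$ for some even $k$ and for some odd $k$.
\item[(G4)] $|\inner{y^0}{\tilde y^0}|\le L\n{\tilde y^0}$.
\item[(G5)] $|\inner{\phi(x^0)}{\tilde\phi(\tilde x^0)}|\le L^3\sqrt n$ for all odd
nondecreasing $\phi,\tilde\phi:[-L,L]\to[-L,L]$, applied coordinatewise.
\end{itemize}

\begin{lemma}\label{lem:seeds}
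The seeds are good with probability at least $1-(rN)^{-2}$.
\end{lemma}

From now on we assume that the seeds are good.

\paragraph{Rescaled dynamics}
We represent the direction of each component by a positive multiple $v=(x,z,y)$ of
it. At insertion, $v$ is the seed $(x^0,z^0,y^0)$. We omit the component index $i$
when only one component is involved. Let $E=T^*-T_0$ and
\begin{equation}\label{eq:P}
P_i=\fn F\Big(E-\sum_{j\ne i}a_j\omega_j\bu_j^{\otimes l}\Big),
\qquad\text{so that}\qquad R_i=\frac{F+P_i}{\fn F}.
\end{equation}
By homogeneity, the direction after a gradient move is represented by
\begin{equation}\label{eq:step}
v'=\frac{v+\gamma a\nabla F(v)+\gamma e}{\rho},\qquad
\gamma:=\frac{\beta\n v^{2-l}}{\fn F},\qquad e:=a\nabla P_i(v),
\end{equation}
where we are free to choose $\rho>0$.

Call coordinate $k$ \emph{favorable} if currently $a(-1)^kz_k^l>0$, and
\emph{unfavorable} otherwise. At insertion, use (G3) to fix an index $k$ with
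$a(-1)^k=1$ and $z_k^0\ge1$, and write $z_*$ for this coordinate. The component is
in \emph{Phase~1} until the first time that $z_*\ge\tau/10$, and in \emph{Phase~2}
from then on.

Each component also carries a clock $t$, a scale $\theta$ and a function $\phi$ on
$[-L,L]$. At insertion, $t=0$, $\theta=1$ and $\phi$ is the identity. A gradient move
updates them as follows, with $A,B$ as in \eqref{eq:dx}.
\begin{itemize}
\item In Phase~1 we take $\rho=1$ and $t'=t+\gamma$, and we keep $\theta$ and $\phi$.
\item In Phase~2 we take $\rho=1+\gamma(A-B)$, $\theta'=\theta/\rho$ and
$\phi'=\psi\circ\phi$, where
\[
\psi(s)=s+\sigma(s-s^3),\qquad \sigma=\gamma B/\rho .
\]
\end{itemize}
The induction will show that $\rho\ge1$. Put
\[
w=y-\theta y^0,\qquad D=\max\{\sqrt n,\ \theta\n{y^0}\}.
\]
For a seed $g$ with $y$ block $y^0_g$, let $\theta_g$ be the scale of the component
created from it. We set $\theta_g=1$ before that component is inserted, and we freeze
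$\theta_g$ when it is deleted. On the $y$ block define the time-dependent norm
\[
\dn h=\max\Big\{\sqrt n\,\n h,\ \max_g\theta_g|\inner{h}{y_g^0}|\Big\}.
\]
As long as every $\rho$ is at least one, the scales lie in $(0,1]$, and neither $D$
nor $\dn{\cdot}$ increases with time. In particular $D\le2\sqrt d$ and
$\dn h\le2\sqrt d\,\n h$.

\begin{definition}
Let $\kappa_\alpha=4\nu/\min\{|x_\alpha^0|,1\}$. A component is \emph{trapped} if it
satisfies the following.
\begin{itemize}
\item[(Z)] $|z_k|\le4L^4$ for all $k$, and $|z_k|\le2L$ for all unfavorable $k$.
\item[(X)] The function $\phi$ is odd and nondecreasing, and $\phi(s)$ lies between
$s$ and $1$ for $s\in(0,L]$. If $|x^0_\alpha|<8\nu$, then $|x_\alpha|\le2$. If
$|x^0_\alpha|\ge8\nu$, then
\begin{equation}\label{eq:track}
|x_\alpha-\phi(x_\alpha^0)|\le\kappa_\alpha|\phi(x_\alpha^0)|-2\nu .
\end{equation}
\item[(Y)] $\dn w\le\sqrt n$.
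\item[(P)] In Phase~1: $z_*\ge1+t/2$, $\n{x-x^0}_\infty\le2Qt/n$ and
$\dn w\le t/\sqrt n$. In Phase~2: $z_*\ge\tau/10$.
\end{itemize}
\end{definition}

A newly inserted component is trapped, by (G1) and because
$\kappa_\alpha|x^0_\alpha|\ge4\nu$.

\begin{lemma}\label{lem:geometry}
A trapped component satisfies
\[
\n x_\infty\le2L,\qquad \mu_2(x)\ge\tfrac1{32},\qquad
\n{x-\phi(x^0)}_1\le28L\sqrt n,\qquad D/6\le\n v\le3LD .
\]
In Phase~2 it also satisfies $B\ge1/n$ and $A-B\ge1/n$. Hence $\rho\ge1$ in both
phases.
\end{lemma}

\begin{lemma}\label{lem:stay}
Suppose that a component is trapped and that the vector $e$ in \eqref{eq:step}
satisfies
\begin{equation}\label{eq:small}
\n{e_x}_\infty\le n^{-3/2},\qquad\n{e_z}_\infty\le n^{-3/2},\qquad
\dn{e_y}\le n^{-1/2}.
\end{equation}
Then it is trapped after the gradient move, with $\dn{\cdot}$ taken as it was before
the move.
\end{lemma}

\begin{lemma}\label{lem:interact}
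Suppose that all scales lie in $(0,1]$, all components are trapped, and
$\omega_j\le WD_j^{-l}$ for all $j$, where $mW\le n^{l/2-1}/Q$. Then every component
$i$ satisfies \eqref{eq:small}, and
\begin{equation}\label{eq:cap}
2\big(|R_i(\bu_i)|+\n{\nabla R_i(\bu_i)}^2\big)\le LQD_i^{-l},\qquad
|T^*(\bu_i)|\le LQD_i^{-l}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:F} gives the rank bound. By Lemma~\ref{lem:seeds} it suffices to treat
good seeds. Let $W=LQ$ if (a) holds, and $W=2^l/m$ otherwise. In both cases
\[
2^l\le mW\le n^{l/2-1}/Q .
\]
Indeed, under (a) the bound $r\le nL^2$ gives
$mW\le L^{-11l}L^{l-2}n^{l/2-1}L^{5l+1}\le n^{l/2-1}/Q$.

We prove by induction that at all times the scales lie in $(0,1]$, all components are
trapped, and $\omega_i\le WD_i^{-l}$ for all $i$. Deletions preserve this. So do
insertions, because $D\le2\sqrt d$ gives $\omega_0\le2^lD^{-l}/m\le WD^{-l}$.

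Consider a gradient move. By Lemma~\ref{lem:geometry} every $\rho$ is at least one,
so the scales, the $D_i$ and the norm $\dn{\cdot}$ do not increase. By
Lemmas~\ref{lem:interact} and~\ref{lem:stay}, all components remain trapped.

It remains to bound the third term in \eqref{eq:weight}. Under (a) it is at most
$WD_i^{-l}$, by \eqref{eq:cap}. Under (b) it is at most zero, by \eqref{eq:cap} and
$\lambda\ge L^{6l}n^{-l/2}\ge LQD_i^{-l}$. In either case
$\omega_i'\le WD_i^{-l}\le W(D_i')^{-l}$, which completes the induction.

Finally, $D_i\ge\sqrt n$ gives $\sum_i\omega_i\le mWn^{-l/2}\le1/(nQ)\le1/r$, and
\eqref{eq:cap} gives $|T^*(\bu_i)|\le LQn^{-l/2}\le L^{7l}r^{-l/2}$.
\end{proof}

\subsection{Properties of the seeds}

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
Fix a seed, or an ordered pair of seeds. We use the inequalities of
Appendix~\ref{app:tools}. Let $G$ be a standard Gaussian variable.

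Property (G1) fails with probability at most $2(n+2L)e^{-L^2/2}+e^{-d/2}$. Since
$\Pr[G\ge1]\ge0.15$, property (G3) fails with probability at most
$2(0.85)^L\le2e^{-L/7}$. Conditioning on $\tilde y^0$ shows that (G4) fails with
probability at most $2e^{-L^2/2}$.

For (G2), we have $\Pr[|G|\ge1/2]\ge0.6$. The density of $|G|$ is at most one, so
\[
\mathbb E\min\{1,\nu/|G|\}\le\nu\big(2+\log(1/\nu)\big)\le L\nu/2 .
\]
By Hoeffding's inequality, (G2) fails with probability at most
$e^{-n/50}+e^{-L^2/2}$.

For (G5), condition on all the numbers $|x^0_\alpha|$ and $|\tilde x^0_\alpha|$, and
suppose that they are at most $L$. The signs
$s_\alpha=\sign(x^0_\alpha\tilde x^0_\alpha)$ are independent and uniform. We have
\[
\inner{\phi(x^0)}{\tilde\phi(\tilde x^0)}
=\int_0^L\!\!\int_0^L\sum_{\alpha\in I(b,\tilde b)}s_\alpha\,db\,d\tilde b,\qquad
I(b,\tilde b)=\{\alpha:\phi(|x^0_\alpha|)>b,\
\tilde\phi(|\tilde x^0_\alpha|)>\tilde b\}.
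\]
By monotonicity, each nonempty $I(b,\tilde b)$ has the form
$\{\alpha:|x^0_\alpha|\ge|x^0_{\alpha_1}|,\
|\tilde x^0_\alpha|\ge|\tilde x^0_{\alpha_2}|\}$ for some $\alpha_1,\alpha_2$. There
are at most $n^2$ such sets, and they do not depend on $\phi,\tilde\phi$. Except with
probability $2n^2e^{-L^2/2}$, the sum of the signs over each of them is at most
$L\sqrt n$ in absolute value. Then (G5) holds.

A union bound gives total failure probability $O(N^2r^2e^{-L/7})$. This is at most
$(rN)^{-2}$, since $L\ge30\log(rN)$ and $r$ is large.
\end{proof}

\subsection{One component stays trapped}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
If $|x_\alpha^0|\ge8\nu$, then $\kappa_\alpha\le1/2$, so \eqref{eq:track} gives
$x_\alpha/\phi(x^0_\alpha)\in[1/2,3/2]$. Hence $\n x_\infty\le2L$. Also
$|x_\alpha|\ge1/4$ whenever $|x^0_\alpha|\ge1/2$, so (G2) gives $\mu_2(x)\ge1/32$.

The error $|x_\alpha-\phi(x^0_\alpha)|$ is at most $4\nu L$ if $|x^0_\alpha|\ge1$. It
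is at most $4\nu/|x^0_\alpha|$ if $8\nu\le|x^0_\alpha|<1$, and at most $3$ if
$|x^0_\alpha|<8\nu$. In all cases it is at most
$4\nu L+24\min\{1,\nu/|x^0_\alpha|\}$. Summing and using (G2) gives the $\ell_1$
bound.

By (Y) we have $\n w\le1$, so
$\n v\ge\max\{\sqrt{n/32},\ \theta\n{y^0}-1\}\ge D/6$. The bounds $\n x\le2LD$,
$\n z\le\sqrt n\le D$ and $\n y\le2D$ give $\n v\le3LD$.

Now suppose the component is in Phase~2. We have
\[
nB=\frac4{l-4}\sum_ka(-1)^kz_k^{l-4},\qquad
n(A-B)=\sum_ka(-1)^kz_k^{l-4}\Big(\frac{2\tau^2z_k^2}{l-2}-\frac4{l-4}\Big).
\]
Coordinates with $|z_k|>2L$ are favorable by (Z), so their terms in both sums are
positive. One of them is $z_*\ge L^3/10$. There are at most $2L$ coordinates with
$|z_k|\le2L$. Therefore
\[
nB\ge\Omega(L^{3(l-4)})-O(L^{l-3}),\qquad
n(A-B)\ge\tau^2\big(\Omega(L^{3(l-2)})-O(L^{l-1})\big).
\]
Both right sides are at least one, because $l\ge5$.
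\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stay}]
By Lemma~\ref{lem:geometry}, the bounds of Lemma~\ref{lem:F} apply, $\rho\ge1$, and
$\gamma\le(n/32)^{-3/2}\le1/n$.

\paragraph{The coordinates of $z$}
By \eqref{eq:step},
\begin{equation}\label{eq:zstep}
z_k'-z_k=\frac\gamma\rho\big(a\,\partial_{z_k}F+\xi_k\big),\qquad
|\xi_k|\le n^{-3/2}+|A-B||z_k|\le\frac12 .
\end{equation}
In particular $|z_k'-z_k|\le(Q+1)/n\le1/2$. Since $1/32\le\mu_2\le4L^2$ and
$0\le\mu_4\le16L^4$,
\[
q(s)\ge\frac{\tau^2}{64}-16L^4\ge1\quad\text{for }1\le|s|\le\frac\tau8,\qquad
q(s)\le-1\quad\text{for }|s|\ge3L^4 .
\]
By \eqref{eq:dz}, for $z_k\neq0$ we have
$\sign(z_k)\,a\,\partial_{z_k}F=\pm|z_k|^{l-5}q(z_k)$, with the plus sign exactly when
$k$ is favorable. Combining this with \eqref{eq:zstep} gives three facts.
\begin{itemize}
\item[(i)] If $k$ is favorable and $1\le|z_k|\le\tau/8$, then
$|z_k'|\ge|z_k|+\gamma/(2\rho)$.
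\item[(ii)] If $k$ is unfavorable and $1\le|z_k|\le\tau/8$, then $|z_k'|\le|z_k|$.
\item[(iii)] If $k$ is favorable and $|z_k|\ge3L^4$, then $|z_k'|\le|z_k|$.
\end{itemize}
If $|z_k|<3L^4$, then $|z_k'|\le4L^4$. Otherwise $k$ is favorable by (Z), and (iii)
gives the same bound.

Suppose that $k$ is unfavorable after the move. If $|z_k|\le L$, then $|z_k'|\le2L$.
Otherwise $z_k$ did not change sign, so $k$ was already unfavorable and
$|z_k|\le2L\le\tau/8$. Then (ii) gives $|z_k'|\le2L$. Thus (Z) is preserved.

\paragraph{A move in Phase~1}
Here $\rho=1$ and $1\le z_*<\tau/10$, so (i) gives $z_*'\ge z_*+\gamma/2$. Each
coordinate of $x$ moves by at most $\gamma(Q/n+n^{-3/2})\le2Q\gamma/n$, and
$w'=w+\gamma e_y$. So the three Phase~1 inequalities in (P) hold with $t'=t+\gamma$.

Since $1+t/2\le z_*<\tau/10$, we have $t'\le\tau$. Hence
$\n{x'-x^0}_\infty\le2Q\tau/n\le\nu$ and $\dn{w'}\le\tau/\sqrt n\le\sqrt n$. The
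function $\phi$ is still the identity and $\kappa_\alpha|x_\alpha^0|\ge4\nu$, so (X)
and (Y) hold. If the move takes the component into Phase~2, then (P) holds by
definition.

\paragraph{A move in Phase~2}
If $z_*\le\tau/8$, then $z_*$ does not decrease, by (i). Otherwise
$z_*'\ge\tau/8-1/2\ge\tau/10$. So (P) is preserved. For (Y), we have
$w'=(w+\gamma e_y)/\rho$ and $\rho\ge1+\gamma/n$, so
\[
\dn{w'}\le\frac{\sqrt n+\gamma/\sqrt n}{1+\gamma/n}=\sqrt n .
\]

It remains to check (X). Our choice of $\rho$ turns \eqref{eq:dx} and \eqref{eq:step}
into
\[
x_\alpha'=\psi(x_\alpha)+\sigma\,\frac{(e_x)_\alpha}B,\qquad
\Big|\frac{(e_x)_\alpha}B\Big|\le\nu,\qquad 0\le\sigma\le\frac Q{n^2}\le\frac1{12L^2}.
\]
The map $\psi$ is odd and increasing on $[-2L,2L]$, and $\psi(s)$ lies between $s$ and
$1$ for $s\in(0,2L]$. So $\phi'=\psi\circ\phi$ has the required properties. If
$|x_\alpha|\le2$, then $|x_\alpha'|\le\psi(2)+\sigma\nu\le2$. This handles the
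coordinates with $|x^0_\alpha|<8\nu$.

For the other coordinates we may assume by symmetry that $x^0_\alpha\ge8\nu$. Write
$p=\phi(x^0_\alpha)>0$ and $\kappa=\kappa_\alpha$. Since $x_\alpha\in[p/2,3p/2]$, the
divided difference of $\psi$ at $x_\alpha$ and $p$ satisfies
\[
0\le1+\sigma(1-x_\alpha^2-x_\alpha p-p^2)\le1+\sigma\big(1-\tfrac32p^2\big).
\]
Using \eqref{eq:track} and then $\kappa\ge4\nu$, we get
\begin{align*}
|x_\alpha'-\psi(p)|
&\le(\kappa p-2\nu)\Big(1+\sigma\big(1-\tfrac32p^2\big)\Big)+\sigma\nu\\
&=\kappa\psi(p)-2\nu-\sigma\big(\tfrac12\kappa p^3-3\nu p^2+\nu\big)\\
&\le\kappa\psi(p)-2\nu-\sigma\nu(p-1)^2(2p+1)\ \le\ \kappa\psi(p)-2\nu .
\end{align*}
This is \eqref{eq:track} after the move.
\end{proof}

\subsection{Components barely interact}

\begin{proof}[Proof of Lemma~\ref{lem:interact}]
We bound the inner products between components, and then the two parts of $P_i$ in
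\eqref{eq:P}.

\paragraph{Inner products}
Let $i\ne j$. By (G5) and Lemma~\ref{lem:geometry},
\[
|\inner{x_i}{x_j}|\le L^3\sqrt n+28L\sqrt n\,(2L+L)\le2L^3\sqrt n .
\]
By (Z), $|\inner{z_i}{z_j}|\le32L^9\le\sqrt n$. Expanding $y=\theta y^0+w$ and using
(G4) and (Y) gives $|\inner{y_i}{y_j}|\le LD_j+2\sqrt n+1$. Hence
$|\inner{v_i}{v_j}|\le3L^3D_j$.

Next, $\dn{\theta_jy_j^0}\le\max\{\sqrt nD_j,\,D_j^2,\,LD_j\}=D_j^2$. The three terms
come from the Euclidean norm, from the seed of component $j$, and from the other seeds
through (G4). So $\dn{y_j}\le2D_j^2$. Dividing by $\n{v_j}\ge D_j/6$ gives
\begin{equation}\label{eq:incoherent}
|\inner{v_i}{\bu_j}|\le L^4,\qquad
\n{(\bu_j)_x}_\infty,\ \n{(\bu_j)_z}_\infty\le\frac{L^5}{D_j},\qquad
\dn{(\bu_j)_y}\le12D_j .
\end{equation}

\paragraph{The other components}
The gradient of $\bu_j^{\otimes l}$ at $v_i$ is $l\inner{v_i}{\bu_j}^{l-1}\bu_j$. We use
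\eqref{eq:incoherent} together with $\fn F\le L$, $\omega_j\le WD_j^{-l}$,
$D_j\ge\sqrt n$ and $mW\le n^{l/2-1}/Q$. The contribution of the other components to
each coordinate of $e_x$ and $e_z$ is at most
\[
L\cdot mW\cdot lL^{4(l-1)}\cdot L^5\,n^{-(l+1)/2}
\le\frac{lL^{4l+2}}Q\,n^{-3/2}\le\frac12n^{-3/2}.
\]
Their contribution to $\dn{e_y}$ is at most
\[
L\cdot mW\cdot lL^{4(l-1)}\cdot12\,n^{-(l-1)/2}
\le\frac{12lL^{4l-3}}Q\,n^{-1/2}\le\frac12n^{-1/2}.
\]
Their contribution to $|P_i(v_i)|$ is at most $L\cdot mWn^{-l/2}L^{4l}\le1/2$.

\paragraph{The perturbation of the target}
We have $\n{v_i}\le6L\sqrt d$, $\fn E\le d^{-l}$ and $l\ge5$. Therefore
\[
\fn F\,|E(v_i)|\le Qd^{-5/2}\le\tfrac12,\qquad
2\sqrt d\,\fn F\,\n{\nabla E(v_i)}\le Qd^{-5/2}\le\tfrac12n^{-3/2}.
\]
Since $\dn{\cdot}\le2\sqrt d\,\n{\cdot}$, adding the two parts proves \eqref{eq:small}
and $|P_i(v_i)|\le1$. From \eqref{eq:small} we also get $\n{\nabla P_i(v_i)}\le1$.

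\paragraph{The residual}
By Lemma~\ref{lem:F} and homogeneity, $|R_i(\bu_i)|$ and $|T^*(\bu_i)|$ are both at most
$(Q+1)\n{v_i}^{-l}$. Moreover, $\n{v_i}^{l-2}\ge(n/32)^{3/2}\ge(Q+1)^2$, so
\[
\n{\nabla R_i(\bu_i)}^2\le(Q+1)^2\n{v_i}^{2-2l}\le\n{v_i}^{-l}.
\]
Now \eqref{eq:cap} follows from $\n{v_i}\ge D_i/6$ and $2\cdot6^l(Q+2)\le LQ$.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $T_0$ as a linear combination of exactly $r$ rank-one tensors, allowing zero
coefficients. Since $d\ge r$, an arbitrarily small perturbation makes the $r$ vectors
linearly independent and the coefficients nonzero. After normalizing, we obtain $T^*$
with $\fn{T^*}=1$ and $\fn{T^*-T_0}\le d^{-l}$.

Let $M=m+K\le N$, and let the algorithm take its random directions from the first $M$
seeds. We show that each of its operations consists of moves allowed by
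Definition~\ref{def:class}, provided that $\sum_j\omega_j\le1$ beforehand. On the event
of Theorem~\ref{thm:main}, induction then gives $\fn T\le\sum_j\omega_j\le1/r$ at all
times.

Put $\chi_i=(c_i\n{u_i})^{l-2}$. It equals $(dM)^{(l-2)/2}$ before the switch and $1$
after it, so $\eta\le\eta\chi_i\le1/d$. The weight of component $i$ is
$\omega_i=\chi_i\n{u_i}^2$. Our bound on $\delta$ gives
\begin{equation}\label{eq:fresh}
(dM)^{(l-2)/2}\cdot8M\delta^2\le\frac8d\,(dM)^{-l/2}\le\omega_0 .
\end{equation}
So an initialization is an insertion, and a re-initialization is a deletion followed by
an insertion.

Since $T-T^*=a_i\omega_i\bu_i^{\otimes l}-R_i$, the update \eqref{eq:alg} reads
\begin{equation}\label{eq:rewrite}
\frac{u_i'}{\n{u_i}}=\big(1-\eta l(\lambda+\chi_i\omega_i)\big)\bu_i
+\eta\chi_ia_i\nabla R_i(\bu_i).
\end{equation}
The coefficient of $\bu_i$ lies in $[1-2l/d,1]$. So the direction changes as in a
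gradient move with $\beta_i\le2/d$. Also $\fn{R_i}\le2$, so
$\n{u_i'}^2\le(1+2l/d)^2\n{u_i}^2\le2\n{u_i}^2$.

It remains to check \eqref{eq:weight}. If the component had not switched before this
update, then $\n{u_i'}^2\le8M\delta^2$, and \eqref{eq:fresh} gives
$\omega_i'\le\omega_0$.

Otherwise $\chi_i=1$. Let $b=\eta l\big(\lambda+\omega_i-a_iR_i(\bu_i)\big)$, so that
$|b|\le4l/d\le1$. Splitting \eqref{eq:rewrite} into parts parallel and orthogonal to
$\bu_i$ gives
\[
\frac{\omega_i'}{\omega_i}\le(1-b)^2+\eta^2\n{\nabla R_i(\bu_i)}^2 .
\]
Suppose that $\omega_i'>\omega_i$. Then $b\le\eta^2\n{\nabla R_i(\bu_i)}^2$: this is
clear if $b\le0$, and it follows from $(1-b)^2\le1-b$ if $b>0$. Dividing by $\eta l$
gives
\[
\omega_i\le|R_i(\bu_i)|+\n{\nabla R_i(\bu_i)}^2-\lambda .
\]
Since $\omega_i'\le2\omega_i$, this proves \eqref{eq:weight}.
\end{proof}

\section{Tools}\label{app:tools}

We use two standard concentration inequalities; see \citet{boucheron2013}.

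\begin{lemma}[Hoeffding's inequality]
Let $S$ be a sum of at most $n$ independent random variables, each taking values in an
interval of length $b$. For $s\ge0$, each of $\Pr[S-\mathbb ES\ge s]$ and
$\Pr[S-\mathbb ES\le-s]$ is at most $\exp(-2s^2/(nb^2))$.
\end{lemma}

\begin{lemma}[Gaussian tails]
Let $G$ be a standard Gaussian variable, and let $g$ be a standard Gaussian vector of
dimension at most $d$. For $s\ge0$, we have $\Pr[|G|\ge s]\le2e^{-s^2/2}$ and
$\Pr[\n g\ge\sqrt d+s]\le e^{-s^2/2}$.
\end{lemma}

\end{document}
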